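\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\sdg}{\textup{SDual-Gap}_T}
\newcommand{\dsp}{\textup{DSP-Reg}_T}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Online Min-Max Optimization: From Static Gaps to\\ Dynamic Regret by Following the Last Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic saddle point regret bounds of Vyas and Bullins for strongly convex-strongly concave and min-max exponentially concave games, including the static bounds on which they rest. The original argument passes through sleeping experts and strongly adaptive regret. We replace both by one inequality: if we replay the candidate that did best in the previous round, we lose to any sequence of candidates at most the variation of the losses plus a boundary term. The hypotheses and base learners stay the same, and the number of base learners drops from a power of $T$ to $O(\log T)$. We also show that advance knowledge of the cumulative saddle point, which the theorem assumes, is necessary.
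\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks points $z_t$ in a convex set $\cz$ and pays convex losses $g_t(z_t)$ \citep{zinkevich}. Static regret compares this cost with that of one fixed point, and is logarithmic in the horizon $T$ for strongly convex or exponentially concave losses \citep{hak}. Dynamic regret compares it with the minimum of each loss. Following \citet{besbes}, it is bounded in terms of the variation
\[
V_T=\sum_{t=2}^T\delta_t,\qquad \delta_t=\max_{z\in\cz}|g_t(z)-g_{t-1}(z)|.
\]

\citet{vb} carry both notions over to online min-max optimization (OMMO). Given games $f_1,\dots,f_T$ on $\cz=\cx\times\cy\subset\mathbb{R}^d$ and a saddle point $z'=(x',y')$ of their sum, they use the gap functions $g_t(x,y)=f_t(x,y')-f_t(x',y)$ to define
\[
\sdg=\sum_{t=1}^T g_t(z_t),\qquad
\dsp=\sum_{t=1}^T\Big(g_t(z_t)-\min_{z\in\cz}g_t(z)\Big).
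\]
They bound $\sdg$ logarithmically for two base learners, OGDA and OMMNS (their Theorems 3.5 and 3.6). These bounds lead to their main result (Theorem 3.10): there is an algorithm built on these base learners with
\begin{equation}\label{eq:target}
\dsp=O\big(\max\{\log T,\sqrt{TV_T\log T}\}\big)
\end{equation}
for strongly convex-strongly concave games, and $d$ times this for min-max exponentially concave (min-max EC) games.

Their proof follows \citet{iflh}. It shows that the $g_t$ are exponentially concave and invokes the sleeping-experts analysis of \citet{flh}. It then covers intervals by expert lifetimes written in base $K$, which gives a strongly adaptive regret bound. Finally it converts that bound to \eqref{eq:target} by cutting time into blocks.

The block argument goes back to \citet{besbes}, who restart a single learner with a period chosen from a known bound on $V_T$. The other steps serve to avoid knowing $V_T$. A standard alternative for an unknown parameter is to mix a grid of learners by exponential weights \citep{ader,simple}; a logarithmic bound then again relies on curvature in the analysis of the mixture. Recent simplifications of path-length bounds \citep{switching,interval} take an algorithm with small switching or interval regret as given.

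A separate line of work observes that playing the exact minimizer of the previous loss has dynamic regret $O(1+V_T)$ \citep{jadbabaie,zhao,campolongo}. That rule solves a whole convex program in every round, whereas the theorem above concerns algorithms built from first-order base learners. \citet{zhao} reduce the program to a few gradient steps for smooth, strongly convex losses. Here the losses need not be smooth, and in the min-max EC case they need not be strongly convex.

\subsection{Our contributions}

\paragraph{Static performance.}
We first prove the two static bounds with their original constants (Theorem~\ref{thm:static}). The potential argument is that of \citet{hak}, used for games by \citet{jordan}, and we claim no novelty for it. One application of the AM--GM inequality merges the two players, so no block matrices are needed.

\paragraph{Dynamic performance.}
Our main point is that it suffices to minimize the previous loss over $O(\log T)$ candidates, namely the iterates of base learners restarted every $1,2,4,\dots$ rounds. If $z_{t+1}$ is the best candidate of round $t$, then every candidate $w_t$ of that round satisfies
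\begin{equation}\label{eq:key}
g_{t+1}(z_{t+1})\le g_t(z_{t+1})+\delta_{t+1}\le g_t(w_t)+\delta_{t+1}.
\end{equation}
Summing \eqref{eq:key} is the entire analysis of the meta-algorithm. The proof of \eqref{eq:target} (Theorem~\ref{thm:main}) therefore needs no weights, no exponential concavity of $g_t$, no covering lemma and no adaptive regret, and it quotes no regret bound from elsewhere. Inequality \eqref{eq:key} adapts the analysis of the previous-minimizer rule cited above, and the dyadic restarts are in the manner of \citet{daniely}. We have not seen the two combined in this way.

\paragraph{Complements.}
Vyas and Bullins also state \eqref{eq:target} for their particular meta-algorithm, MMFLH (their Theorem B.4). We derive that version in Appendix~\ref{app:flh}. They further ask for bounds on $\dsp$ when $z'$ is unknown. We show that the regret can then be linear even when $V_T$ is constant (Theorem~\ref{thm:imp}). The main proof uses neither complement.

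\section{Preliminaries}

Throughout, $\cx$ and $\cy$ are compact and convex, $\cz=\cx\times\cy\subset\mathbb{R}^d$ has diameter at most $D$, and $T\ge3$. We write $\|v\|_A^2=v^\top Av$. The \emph{sections} of a game $f$ are the functions $f(\cdot,y)$ and $-f(x,\cdot)$.

\begin{assumption}[Bounded operator]\label{asmp}
Each $f_t$ is continuous with convex sections. At every $z=(x,y)\in\cz$ it has an operator $F_t(z)=(F_t^x(z),F_t^y(z))$ with $\|F_t(z)\|\le L_0$, where $F_t^x(z)$ is a subgradient of $f_t(\cdot,y)$ at $x$ and $F_t^y(z)$ is a subgradient of $-f_t(x,\cdot)$ at $y$.
\end{assumption}

\begin{definition}[Gap]
The gap of $z=(x,y)$ against $u=(\bar x,\bar y)$ in the game $f$ is
\[
\Gamma_f(z,u)=f(x,\bar y)-f(\bar x,y).
\]
\end{definition}

Thus $g_t(z)=\Gamma_{f_t}(z,z')$ and $g_t(z')=0$.

\subsection{The online protocol}

In round $t$ the players commit to $z_t\in\cz$ and then receive feedback on $f_t$. We use the same feedback as \citet{vb}. For the static bounds, the players see only $F_t(z_t)$. For the dynamic bounds, $z'$ is given in advance, and values and subgradients of $f_t$ may be queried after round $t$.

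\section{OMMO under Lower Regularity}

Both function classes are defined through sections.

\begin{definition}[Function classes]
Let $\lambda,\alpha>0$. A game is \emph{$\lambda$-strongly convex-strongly concave} if all its sections are $\lambda$-strongly convex. It is \emph{$\alpha$-min-max EC} if $e^{-\alpha h}$ is concave for each of its sections $h$.
\end{definition}

\subsection{Static performance}

Online gradient descent ascent (OGDA) and the online min-max Newton step (OMMNS) are instances of Algorithm~\ref{alg:base}. For operators bounded by $L$, their parameters are\footnote{The pseudocode of \citet{vb} leaves $\gamma$ free. Their analysis of OMMNS uses this formula for $A_0$, with $1/\gamma=2\max\{1/\alpha,LD\}$. We take the sum in place of the maximum so that Lemma~\ref{lem:curv} holds for the rank-one matrix used in the update.}
\[
\begin{array}{llll}
\text{OGDA:}& \gamma=\lambda, & A_0=0, & M(F)=I,\\[2pt]
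\text{OMMNS:}& 1/\gamma=2(1/\alpha+LD),\quad & A_0=(\gamma D)^{-2}I,\quad & M(F)=FF^\top.
\end{array}
\]

\begin{algorithm}[H]
\caption{Base learner (OGDA or OMMNS)}\label{alg:base}
\DontPrintSemicolon
\KwIn{any $z_1\in\cz$}
\For{$t=1,2,\dots$}{
Play $z_t$ and observe $F_t=F_t(z_t)$\;
$A_t=A_{t-1}+M(F_t)$\;
$z_{t+1}=$ projection of $z_t-\gamma^{-1}A_t^{-1}F_t$ onto $\cz$ in the norm $\|\cdot\|_{A_t}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:static}
Run OGDA on $\lambda$-strongly convex-strongly concave games, or OMMNS on $\alpha$-min-max EC games, with operators bounded by $L$. Put, respectively,
\[
\rho(L)=\frac{L^2}{\lambda}\log T\qquad\text{or}\qquad \rho(L)=2d\Big(\frac1\alpha+LD\Big)\log T.
\]
Then $\sum_{t=1}^k\Gamma_{f_t}(z_t,u)\le\rho(L)$ for all $k\le T$ and all $u\in\cz$. In particular, with $L=L_0$ and $u=z'$, we have $\sdg\le\rho(L_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:static}.

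\subsection{Dynamic regret}

To make a base learner minimize the gap functions, we run it on the \emph{anchored games}
\[
\tilde f_t(x,y)=f_t(x,y')+f_t(x',y).
\]
Each section of $\tilde f_t$ is a section of $f_t$ plus a constant, so $\tilde f_t$ lies in the same class with the same $\lambda$ or $\alpha$. Its operator $(F_t^x(x,y'),F_t^y(x',y))$ has norm at most $\sqrt2L_0$, and $\Gamma_{\tilde f_t}(z,u)=g_t(z)-g_t(u)$. Set $R=\rho(\sqrt2L_0)$. By Theorem~\ref{thm:static}, a base learner started at any point at the beginning of an interval $J\subseteq\{1,\dots,T\}$ produces iterates $w_t$ with
\begin{equation}\label{eq:block}
\sum_{t\in J}\big(g_t(w_t)-g_t(u)\big)\le R\qquad\text{for all }u\in\cz.
\end{equation}
This is the only property of the base learners that we use.

\begin{algorithm}[H]
\caption{Follow the Last Winner}\label{alg:main}
\DontPrintSemicolon
\KwIn{$z'$ and the periods $\ct=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$}
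For each $\tau\in\ct$, keep one copy of the base learner, restarted every $\tau$ rounds; call its iterates $w_t^\tau$\;
$z_1=z'$\;
\For{$t=1,\dots,T$}{
Play $z_t$\;
$z_{t+1}=$ a point of $\{w_t^\tau:\tau\in\ct\}$ at which $g_t$ is smallest\;
Advance each copy by one step on $\tilde f_t$\;
}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Algorithm~\ref{alg:main}, which is not given $V_T$, satisfies
\[
\dsp\le 2R+3\sqrt{RTV_T}.
\]
In particular:
\begin{itemize}
\item For strongly convex-strongly concave games, with OGDA as the base learner,
\[
\dsp=O\big(\max\{\log T,\sqrt{TV_T\log T}\}\big).
\]
\item For min-max EC games, with OMMNS as the base learner,
\[
\dsp=O\big(\max\{d\log T,\sqrt{d\,TV_T\log T}\}\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}. Restarting with period $\tau$ already costs about $\tau V_T$, so the further $V_T$ paid in \eqref{eq:key} is harmless.

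Theorem~\ref{thm:main} contains Theorem 3.10 of \citet{vb}. The gain from $d$ to $\sqrt d$ in the last term comes only from tuning the block length to $R$. Each round evaluates $g_t$ and a subgradient at $1+\lceil\log_2T\rceil$ points. In comparison, the original proof keeps on the order of $T^{1/c}$ experts for a constant $c$.

Finally, the input $z'$ cannot be dropped. The following is proved in Appendix~\ref{app:imp}.

\begin{theorem}\label{thm:imp}
Let $T$ be even and $\cx=\cy=[-1,1]$. Consider any algorithm, possibly randomized, that sees all of $f_t$ after round $t$ but is not given $z'$. There are $1$-strongly convex-strongly concave and $\frac1{16}$-min-max EC games, with $L_0=4\sqrt2$ and $V_T=6$, on which $\mathbb{E}[\dsp]\ge T/4$.
\end{theorem}

\section{Conclusion}

The bounds on dynamic saddle point regret follow from a static bound, restarts, and a comparison of $O(\log T)$ numbers per round. Curvature enters only through the static bound. Unlike MMFLH, Algorithm~\ref{alg:main} comes with no guarantee on arbitrary intervals that is independent of $V_T$, and the main theorem does not require one. We have not revisited the separate results of \citet{vb} on variational inequalities and individual regrets.

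\appendix
\part*{Appendix}

\section{A Lemma Relating the Gap to the Operator}

\begin{lemma}\label{lem:curv}
Let $f$ belong to either class, with operator $F$ bounded by $L$, and let $\gamma,M$ be the parameters of the corresponding base learner. For all $z,u\in\cz$,
\[
\Gamma_f(z,u)\le\ang{F(z),z-u}-\frac\gamma2\|z-u\|^2_{M(F(z))}.
\]
\end{lemma}

\begin{proof}
Let $z=(x,y)$ and $u=(\bar x,\bar y)$. Split $\Gamma=\Gamma_f(z,u)=\Delta_1+\Delta_2$ and $s=\ang{F(z),z-u}=s_1+s_2$ by player:
\begin{align*}
\Delta_1&=f(x,y)-f(\bar x,y), & s_1&=\ang{F^x(z),x-\bar x},\\
\Delta_2&=f(x,\bar y)-f(x,y), & s_2&=\ang{F^y(z),y-\bar y}.
\end{align*}
In each row, $\Delta_i=h(p)-h(q)$ and $s_i=\ang{\xi,p-q}$ for a section $h$ with subgradient $\xi$ at $p$. In the strongly convex case $\Delta_i\le s_i-\frac\lambda2\|p-q\|^2$, and adding the two rows proves the claim.

In the min-max EC case, $\phi(\theta)=e^{\alpha(h(p)-h(p+\theta(q-p)))}$ is concave on $[0,1]$, with $\phi(0)=1$ and $\phi(\theta)\le e^{\alpha\theta s_i}$. Hence $e^{\alpha\Delta_i}=\phi(1)\le1+\phi'(0^+)\le1+\alpha s_i$, and AM--GM gives
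\[
e^{\alpha\Gamma/2}\le\tfrac12\big(e^{\alpha\Delta_1}+e^{\alpha\Delta_2}\big)\le1+\alpha s/2.
\]
For $v>-1$ we have $v-\log(1+v)=\int_0^1\frac{v^2\theta}{1+\theta v}\,d\theta\ge\frac{v^2}{2(1+|v|)}$. Taking $v=\alpha s/2$ and using $|s|\le LD$,
\[
\Gamma\le\frac2\alpha\log\Big(1+\frac{\alpha s}2\Big)\le s-\frac{s^2}{2(2/\alpha+|s|)}\le s-\frac\gamma2s^2.
\]
This is the claim, since $s^2=\|z-u\|^2_{F(z)F(z)^\top}$.
\end{proof}

\section{Proofs of the Regret Bounds}

\subsection{The static bounds}\label{app:static}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Projecting onto $\cz$ does not increase the distance to $u$, so
\[
\|z_{t+1}-u\|_{A_t}^2\le\|z_t-u\|_{A_t}^2-\frac2\gamma\ang{F_t,z_t-u}+\frac1{\gamma^2}F_t^\top A_t^{-1}F_t.
\]
With Lemma~\ref{lem:curv} and $A_t-M(F_t)=A_{t-1}$, this gives
\[
\Gamma_{f_t}(z_t,u)\le\frac\gamma2\Big(\|z_t-u\|_{A_{t-1}}^2-\|z_{t+1}-u\|_{A_t}^2\Big)+\frac1{2\gamma}F_t^\top A_t^{-1}F_t.
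\]
The first term telescopes, leaving
\[
\sum_{t=1}^k\Gamma_{f_t}(z_t,u)\le\frac\gamma2\|z_1-u\|_{A_0}^2+\frac1{2\gamma}\sum_{t=1}^kF_t^\top A_t^{-1}F_t.
\]
For OGDA, $A_t=tI$, so the right side is at most $\frac{L^2}{2\lambda}(1+\log T)\le\rho(L)$.

For OMMNS, the determinant formula for a rank-one update gives
\[
F_t^\top A_t^{-1}F_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.
\]
Since $\gamma LD\le\frac12$, we have $A_k\preceq(1+T/4)A_0\preceq TA_0$, so these terms sum to at most $d\log T$. The right side is thus at most $\frac1{2\gamma}(1+d\log T)\le\frac d\gamma\log T=\rho(L)$.
\end{proof}

\subsection{The dynamic bounds}\label{app:dynamic}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\mu_t=\min_{\cz}g_t$. The starting point in \eqref{eq:block} is arbitrary, so the case $|J|=1$ shows that $g_t(z)-g_t(u)\le R$ for all $z,u\in\cz$. Fix $\tau\in\ct$.

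\emph{Step 1: following the winner.} We have $g_1(z_1)=0=g_T(z')\le g_T(w_T^\tau)+R$. Adding \eqref{eq:key} with $w_t=w_t^\tau$ for $t=1,\dots,T-1$ gives
\[
\sum_{t=1}^Tg_t(z_t)\le\sum_{t=1}^Tg_t(w_t^\tau)+V_T+R.
\]

\emph{Step 2: one copy.} The restarts of copy $\tau$ cut time into $\lceil T/\tau\rceil$ blocks of length at most $\tau$. For a block $J=[a,b]$, put $V(J)=\sum_{a<t\le b}\delta_t$, and choose $(r,u)\in J\times\cz$ to minimize $g_r(u)$. Then $g_r(u)=\mu_r$, and every other $t\in J$ has
\[
g_t(u)\le g_r(u)+V(J)\le\mu_t+V(J).
\]
By \eqref{eq:block}, $\sum_{t\in J}(g_t(w_t^\tau)-\mu_t)\le R+(\tau-1)V(J)$. Summing over the blocks and using Step~1,
\begin{equation}\label{eq:tradeoff}
\dsp\le R+\lceil T/\tau\rceil R+\tau V_T.
\end{equation}

\emph{Step 3: the period.} If $V_T>RT$, then $\dsp\le RT\le\sqrt{RTV_T}$ and we are done. Otherwise take the largest $\tau\in\ct$ with $\tau^2V_T\le RT$, so that $\tau V_T\le\sqrt{RTV_T}$. By maximality, either $\tau\ge T$ or $4\tau^2V_T>RT$. In both cases $\lceil T/\tau\rceil R\le R+2\sqrt{RTV_T}$, and \eqref{eq:tradeoff} gives the theorem.
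\end{proof}

\section{Complements}

\subsection{The bound for MMFLH}\label{app:flh}

MMFLH has an integer parameter $K\ge2$ and a rate $\beta>0$. Expert $j$ is a base learner started in round $j$ on the anchored games (see Remark~\ref{rem}), with iterates $v_t^j$. It is alive for $j\le t<e(j)$. Here, if $K^i$ is the largest power of $K$ dividing $j$, then $e(j)$ is the first multiple of $K^{i+1}$ after $j$.

The algorithm plays a weighted average $z_t=\sum_jp_t^jv_t^j$ of the live experts, starting from $p_1^1=1$. It then forms the probability vector $q_t^j\propto p_t^je^{-\beta g_t(v_t^j)}$. In round $t+1$ the surviving experts, if there are any, share mass $t/(t+1)$ in proportion to $q_t^j$, and the new expert receives the rest.

The first two paragraphs of the next proof condense the arguments of \citet{flh} and \citet{iflh}, as adapted to games by \citet{vb}.

\begin{theorem}\label{thm:flh}
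Let $0<\beta\le\alpha/2$, where $\alpha=\lambda/L_0^2$ in the strongly convex-strongly concave case. Put $R'=(1+\log_KT)(R+\beta^{-1}\log T)$. Then MMFLH satisfies $\dsp\le R'+3\sqrt{R'TV_T}$. For $K=\lceil T^{1/c}\rceil$ with $c$ and $\beta$ fixed, it attains both rates in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Strongly convex sections are $\alpha$-exponentially concave. Indeed, along a unit-speed segment $|h'|\le L_0$ and $h''\ge\lambda$, so $(e^{-\alpha h})''=\alpha e^{-\alpha h}(\alpha(h')^2-h'')\le0$, with $h''$ read as a measure if $h$ is not smooth. So in both classes $e^{-\alpha g_t/2}$ is the geometric mean of two positive concave functions. It is therefore concave, and so is $e^{-\beta g_t}$.

Jensen's inequality now gives $q_t^j\ge p_t^je^{\beta(g_t(z_t)-g_t(v_t^j))}$. Also $p_j^j\ge1/j$, and $p_{t+1}^j\ge\frac t{t+1}q_t^j$ for survivors. Multiplying these, for $j\le b<e(j)$ with $b\le T$,
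\[
1\ge q_b^j\ge\frac1b\exp\Big(\beta\sum_{t=j}^b\big(g_t(z_t)-g_t(v_t^j)\big)\Big).
\]
By \eqref{eq:block}, the regret of $(z_t)$ on $[j,b]$ against any fixed point is then at most $R+\beta^{-1}\log T$. Cut an arbitrary interval starting at $a$ at the times $a,e(a),e(e(a)),\dots$. These are divisible by strictly increasing powers of $K$, so there are at most $1+\log_KT$ pieces.

Hence $(z_t)$ itself satisfies \eqref{eq:block} on every interval, with $R'$ in place of $R$. Steps 2 and 3 of Appendix~\ref{app:dynamic} apply with $w_t^\tau=z_t$. Step~1 is not needed, so the first term of \eqref{eq:tradeoff} disappears.
\end{proof}

\subsection{Impossibility without the cumulative saddle point}\label{app:imp}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Draw $\sigma\in\{-1,1\}$ uniformly. Let $\theta_t=0$ for $t\le T/2$ and $\theta_t=2\sigma$ afterwards, and set
\[
f_t(x,y)=\tfrac12x^2+xy-\tfrac12y^2-\theta_t(x+y).
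\]
Every section has $h''=1$ and $|h'|\le4$, which gives the stated $\lambda$, $\alpha$ and $L_0$. The average of the games has gradient $(x+y-\sigma,\;x-y-\sigma)$, so $z'=(\sigma,0)$ and
\[
g_t(x,y)=\tfrac12x^2+\tfrac12(y-\sigma)^2-1+\theta_t(\sigma+y-x).
\]
This function changes once, and $V_T=\max_{\cz}2|\sigma+y-x|=6$.

For $t\le T/2$ the action $z_t=(x_t,y_t)$ is independent of $\sigma$, so
\[
\mathbb{E}\Big[g_t(z_t)-\min_{\cz}g_t\Big]\ge\tfrac12\,\mathbb{E}\big[(y_t-\sigma)^2\big]\ge\tfrac12.
\]
The remaining terms of $\dsp$ are nonnegative. Thus $\mathbb{E}[\dsp]\ge T/4$ for at least one value of $\sigma$.
\end{proof}

\begin{remark}\label{rem}
The pseudocode of MMFLH hands $f_t$ to the experts, while its analysis treats them as learners for $g_t$. We follow the analysis, and the example above shows why. Experts started at the origin and run on $f_t$ itself stay there for $T/2$ rounds, so any mixture of them has $\dsp\ge T/4$ even when $z'$ is known.
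\end{remark}

\end{document}
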